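# Decoding neighborhoods and decoding power at the Shannon limit with noiseless feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on decoding power start by counting the channel outputs needed to decode one bit. On a binary symmetric channel without feedback, this neighborhood size grows at least like $\Delta^{-2}\log(1/\varepsilon)$ as the bit-error probability $\varepsilon$ falls, where $\Delta$ is the gap from capacity. This paper asks what noiseless feedback does to the count.

We consider discrete memoryless channels with positive capacity and positive transition probabilities, with no limit on blocklength or encoding complexity. We show that 1) at every rate below capacity, the best error exponent in the neighborhood size equals the exponent for sending a *single* bit; 2) the gap from capacity costs only an additive $O(\log(1/\Delta))$ outputs; and 3) at capacity itself the exponent is strictly smaller, but still positive.

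We then turn to the binary symmetric channel in the VLSI model of Grover, Woyach and Sahai, with unrestricted messages and with encoding and feedback free. There, decoding at the Shannon limit takes the same power, to first order as $\varepsilon\to0$, as decoding at any fixed gap from it.

## I. Introduction

The first theorems about feedback were negative. Shannon showed that it leaves the capacity of a memoryless channel unchanged [3]. Dobrushin showed that on symmetric channels it does not lift block codes above the sphere-packing bound [4]. Since blocklength was the usual measure of complexity, feedback seemed to offer little to a fixed-length system operating near capacity.

Short-range links call for a different measure, because their decoders can consume more power than their transmitters. Grover, Woyach and Sahai [1], building on [2], measure a parallel decoder by its *neighborhood size* $n$: the number of channel outputs that can reach the node responsible for a message bit. They give a sphere-packing bound with $n$ in place of the blocklength. It forces $n$ to grow quadratically in the inverse gap from capacity, and this is the source of their tradeoff between transmit and decoding power. Later work refined the circuit model to account for wiring [5], [6], [7].

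Does the bound survive feedback? Its proof makes the channel misbehave everywhere, and then notes that a bit only notices the misbehavior inside its own neighborhood. With feedback the second step fails, since inputs inside a neighborhood can react to noise outside it. To our knowledge, the neighborhood size required with feedback has not been studied.

The closest results concern time. Sahai [8] showed that feedback beats sphere-packing when blocklength is replaced by a fixed delay, although that exponent still vanishes at capacity. So does Burnashev's exponent in expected blocklength [9], [10]. The exponents of Horstein and Kudryashov in expected bit delay stay positive as the rate approaches capacity [11], [12], [13], but those decoders stop at random times and are not confined to a small fixed set of outputs. Feedback can also reduce computation [14], [15], and can protect a few special bits in a capacity-achieving code [16]. Here *every* bit must be protected, using outputs that are chosen before transmission starts.

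We answer the question for discrete memoryless channels with positive transition probabilities, allowing arbitrary encoders and blocklengths. At any fixed rate below capacity, each bit can be decoded from $n$ outputs with the error exponent of a length-$n$ repetition code, and no better exponent is possible. At capacity the exponent drops, but not to zero.

Section II states these results. Section III proves the lower bound on neighborhood size, and Section IV constructs the codes. Section V translates the results into decoding power for the binary symmetric channel (BSC).

## II. A point-to-point link with feedback

### A. Models, definitions and problem formulation

Logarithms are to base 2, and $h_b$ is the binary entropy function. The channel $W(y|x)$ has finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. We assume throughout that
$$\omega:=\min_{x,y}W(y|x)>0,$$
and write $\lambda=\log(1/\omega)$. Without loss of generality the rows $W_x=W(\cdot|x)$ are distinct. Their convex hull is $\mathcal W$. Fix a capacity-achieving input distribution $\pi$, with output distribution $Q$. Then $D(W_x\|Q)\le C$ for every $x$. Unless stated otherwise, constants depend only on $W$.

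The Chernoff information and the *two-codeword exponent* are
$$\mathrm{Ch}(\mu,\mu')=\max_{0\le s\le1}\Big(-\log\sum_y\mu(y)^{1-s}\mu'(y)^s\Big),\qquad E_2=\max_{x,x'}\mathrm{Ch}(W_x,W_{x'}).$$
We have $0<E_2\le\lambda$. For a BSC with crossover probability $p\in(0,\frac12)$, $E_2=-\log\big(2\sqrt{p(1-p)}\big)$.

A feedback code sends $k$ independent fair bits $B=(B_1,\dots,B_k)$ in $m$ channel uses. The input $X_j$ is a function of $B$ and the earlier outputs $Y^{j-1}$. Randomization gives no advantage, since we can fix its best realization.

**Definition 1.** Bit $i$ is decoded from the outputs in a fixed set $\mathcal N_i\subseteq\{1,\dots,m\}$. The *neighborhood size* of the code is $n=\max_i|\mathcal N_i|$. Let $n^*(R,\varepsilon)$ be the smallest neighborhood size among feedback codes of any length with $k/m\ge R$ and average bit-error probability at most $\varepsilon$.

For $0<R\le C$ and $0<\varepsilon\le\frac14$, put
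$$\Delta=1-\frac RC,\qquad L=\log\frac1\varepsilon,\qquad G=\log\frac1{\max\{\Delta,\varepsilon\}}.$$
The maximum appears because a gap smaller than $\varepsilon$ can be closed by leaving some bits unsent.

### B. The required neighborhood size

**Theorem 1.** *For every channel as above there are constants $c,K>0$ such that, for all $0<R\le C$ and $0<\varepsilon\le\frac14$,*
$$\frac L{E_2}+cG-K\sqrt L\;\le\; n^*(R,\varepsilon)\;\le\;\frac L{E_2}+KG+K\log L.\tag{1}$$
*For the BSC, $\sqrt L$ can be replaced by $\log L$.*

At a fixed rate below capacity $G$ stays bounded, while at capacity $G=L$. This gives the error exponent in the neighborhood size.

**Corollary 1.** *For such a channel and every $0<R<C$,*
$$\lim_{\varepsilon\to0}\frac L{n^*(R,\varepsilon)}=E_2,$$
*whereas*
$$0<\liminf_{\varepsilon\to0}\frac L{n^*(C,\varepsilon)}\le\limsup_{\varepsilon\to0}\frac L{n^*(C,\varepsilon)}<E_2 .$$

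### C. Numerical evaluation

Without feedback, the exponent on the BSC is at most $D(g\|p)$, where $1-h_b(g)=R$ and $g\le\frac12$ [1, Theorem 1]. For $p=0.1$ the comparison is as follows.

| $R/C$ | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|
| Without feedback | $\le0.072$ | $\le0.0024$ | $\le0.000023$ | $0$ |
| With feedback | $0.737$ | $0.737$ | $0.737$ | strictly between $0$ and $E_2$ |

At 90% of capacity, feedback thus shrinks the neighborhood by a factor of more than 300 as $\varepsilon\to0$.

## III. Lower bounds on the neighborhood size

The decoder of one bit faces a test between two hypotheses, which accounts for the term $L/E_2$. The term $cG$ arises because a code near capacity must make most outputs look like fresh samples from $Q$. Such outputs cannot separate two hypotheses at the full rate $E_2$.

### A. What one bit can learn from its neighborhood

Call a law on $\mathcal Y^n$ *admissible* if the conditional distribution of each symbol, given any preceding history $\mathbf y$, lies in $\mathcal W$. Given either value of $B_i$, any fixed set of outputs listed in time order has an admissible law.

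For two laws $P_0,P_1$, put $\bar P=(P_0+P_1)/2$ and $\mathrm{ov}(P_0,P_1)=\sum\min\{P_0,P_1\}$. With equal priors, the best test between them errs with probability $\mathrm{ov}/2$. Call step $t$ *$\eta$-neutral* if $\|\bar P(\cdot|\mathbf y)-Q\|_1\le\eta$ for every $\mathbf y\in\mathcal Y^{t-1}$.

**Lemma 1.** *There are constants $\eta,\kappa,K_0>0$ such that any two admissible laws on $\mathcal Y^n$ with at least $\nu$ $\eta$-neutral steps satisfy*
$$\mathrm{ov}(P_0,P_1)\ge2^{-nE_2+\kappa\nu-K_0\sqrt n}.$$
*On the BSC they also satisfy $\mathrm{ov}(P_0,P_1)\ge2^{-nE_2-K_0\log(n+1)}$.*

The case $\nu=0$ is the known fact that adaptation does not improve the two-codeword exponent [17], [18].

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. The sum $\sum\mu^{1-s}\mu'^s$ is concave in each argument, so $\mathrm{Ch}\le E_2$ on $\mathcal W\times\mathcal W$. The concavity is strict for $0<s<1$, and $Q$ mixes at least two distinct rows. Hence $\mathrm{Ch}(Q,\mu')<E_2$ for all $\mu'\in\mathcal W$. By compactness there are $\eta\in(0,1)$ and $\kappa\in(0,E_2)$ such that, on $\mathcal W\times\mathcal W$,
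$$\|\mu-Q\|_1\le2\eta\quad\Longrightarrow\quad\mathrm{Ch}(\mu,\mu')\le E_2-\kappa.\tag{2}$$

Let $\Lambda_t=\log\big(P_0(y^t)/P_1(y^t)\big)$. Its increments $\xi_t$ satisfy $|\xi_t|\le\lambda$. Put $\Gamma=\log(2/\eta)+3\lambda\sqrt n$, and let $\tau$ be the first time that $\Lambda_t\ge\Gamma$, or $n$ if there is none.

Define a test law $V$ as follows. Up to time $\tau$, draw from $P_0$. At each later step, draw from the distribution proportional to $P_0(\cdot|\mathbf y)^{1-s_t}P_1(\cdot|\mathbf y)^{s_t}$, where $s_t$ attains the Chernoff information $\chi_t$ of these two conditionals. Optimality of $s_t$ makes the conditional mean of $\xi_t$ zero, and
$$\log\frac{V(y^n)}{P_0(y^n)}=\sum_{t>\tau}(\chi_t-s_t\xi_t).\tag{3}$$

Under $V$, the partial sums of $\xi_t$ and of $s_t\xi_t$ after time $\tau$ are martingales with variance at most $n\lambda^2$. By the maximal inequality, both stay within $3\lambda\sqrt n$ of zero with probability at least $7/9$.

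On that event, $\Lambda_t\ge\log(2/\eta)$ before every step that follows $\tau$. The posterior of hypothesis 1 is then at most $\eta/2$, so $\|P_0(\cdot|\mathbf y)-\bar P(\cdot|\mathbf y)\|_1\le\eta$. By (2), $\chi_t\le E_2-\kappa$ at each neutral step after $\tau$. Steps up to $\tau$ contribute nothing to (3). Thus (3) is at most $nE_2-\kappa\nu+3\lambda\sqrt n$. Also $\Lambda_n\le\Gamma+\lambda+3\lambda\sqrt n$. On the event we therefore have
$$\min\{P_0,P_1\}\ge V\cdot2^{-nE_2+\kappa\nu-O(\sqrt n)},$$
and summing over it proves the first claim.

On the BSC, the pair $(P_0(1|\mathbf y),P_1(1|\mathbf y))$ lies in $[p,1-p]^2$. This square lies in the convex hull of $(0,0)$, $(1,1)$, $(p,1-p)$ and $(1-p,p)$. Each step can therefore be simulated by randomly processing one output of a repetition code. Processing cannot decrease $\mathrm{ov}$, so
$$\mathrm{ov}(P_0,P_1)\ge\binom n{\lfloor n/2\rfloor}p^{\lceil n/2\rceil}(1-p)^{\lfloor n/2\rfloor}.$$
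The binomial coefficient is at least $2^n/(n+1)$, which gives the second claim. ∎

### B. The cost of operating near capacity

Near capacity, only a small fraction of channel uses can be far from neutral. But a few outputs can belong to many neighborhoods, so this does not by itself make most reads neutral. The next lemma handles this by showing that bits which rely on these few outputs also fare badly.

Let $n_0=\lfloor G/(8\lambda)\rfloor$. The *early outputs* of bit $i$ are the first $n_0$ outputs in $\mathcal N_i$, or all of them if there are fewer. Let $\varepsilon_i$ be the error probability of the best estimate of $B_i$ from its early outputs.

**Lemma 2.** *There are constants $G_0,\kappa_1>0$ such that, if $G\ge G_0$, every feedback code with rate at least $R$ and average bit-error probability at most $\varepsilon$ satisfies*
$$\frac1k\sum_i\varepsilon_i\ge2^{-n_0(E_2-\kappa_1)}.$$

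*Proof.* We begin with the standard bound on the output statistics of a good code (compare [19]). Let $d_j=\mathbb E\,D(P_{Y_j|Y^{j-1}}\|Q)$. Then
$$I(B;Y_j|Y^{j-1})=\mathbb E\,D(W_{X_j}\|Q)-d_j\le C-d_j .$$
Since $I(B;Y^m)\ge k(1-h_b(\varepsilon))$, for large $G$ we get
$$\sum_jd_j\le k\Big(\frac\Delta{1-\Delta}+h_b(\varepsilon)\Big)\le k2^{-G/2}.$$
So the set $\mathcal Z=\{j:d_j>2^{-G/4}\}$ has at most $k2^{-G/4}$ elements.

Consider an early output $j\notin\mathcal Z$ of bit $i$, and let $\mathbf y$ range over the histories of that bit's preceding early outputs. By convexity of divergence,
$$\sum_{\mathbf y}\bar P(\mathbf y)\,D(\bar P(\cdot|\mathbf y)\|Q)\le d_j\le2^{-G/4}.$$
Every such history has probability at least $\omega^{n_0}\ge2^{-G/8}$, so every divergence in the sum is at most $2^{-G/8}$. By Pinsker's inequality the step is $\eta$-neutral once $G$ is large.

Let $\nu_i$ count the early outputs of bit $i$ outside $\mathcal Z$, and put $\nu=n_0E_2/(2\lambda)$.

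*Case 1: at least half the bits have $\nu_i\ge\nu$.* Lemma 1 gives
$$\frac1k\sum_i\varepsilon_i\ge\tfrac14\,2^{-n_0E_2+\kappa\nu-K_0\sqrt{n_0}}.$$

*Case 2: at least half the bits have $\nu_i<\nu$.* Fix a letter $y_0\in\mathcal Y$. The channel can be realized by independently *jamming* each use with probability $\omega$, in which case the output is $y_0$, and using a suitable residual channel otherwise. The jamming pattern $\mathcal J$ is independent of $B$.

Let $\mathcal D$ be the set of bits whose early outputs outside $\mathcal Z$ are all jammed. Then
$$\mathbb E|\mathcal D|\ge\frac k2\,\omega^\nu=\frac k2\,2^{-n_0E_2/2}.$$
Given $\mathcal J$, the bits in $\mathcal D$ are independent and fair, and their early estimates are functions of the outputs in $\mathcal Z$. If $\varepsilon_i(\mathcal J)$ is the conditional error probability, Fano's inequality gives
$$\sum_{i\in\mathcal D}\big(1-h_b(\varepsilon_i(\mathcal J))\big)\le|\mathcal Z|\log|\mathcal Y|.$$
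Now use $h_b(z)\le z+\frac23$ and average over $\mathcal J$:
$$\frac1k\sum_i\varepsilon_i\ge\tfrac16\,2^{-n_0E_2/2}-2^{-G/4}\log|\mathcal Y|\ge\tfrac1{12}\,2^{-n_0E_2/2}.$$
The last step holds for large $G$ because $n_0E_2/2\le G/16$.

In both cases the claim follows for a small $\kappa_1$ and a large $G_0$. ∎

*Proof of the lower bound in Theorem 1.* Let $\psi(n)=K_0\sqrt n$, or $K_0\log(n+1)$ on the BSC. We take $c\le1$. Since $G\le L$, we may then assume $n\le L/E_2+L$. So $\psi(n)=O(\sqrt L)$, and $\psi(n)=O(\log L)$ on the BSC.

If $G<G_0$, Lemma 1 gives $\varepsilon\ge\frac122^{-nE_2-\psi(n)}$, which suffices.

Let $G\ge G_0$. Then $n\ge n_0$, since otherwise Lemma 2 would give $\varepsilon\ge2^{-n_0E_2}\ge\varepsilon^{1/8}$. Given the early outputs of a bit, its remaining outputs, at most $n-n_0$ in number, again have admissible laws. A minimum of products is at least the product of the minima. So by Lemma 1, bit $i$ errs with probability at least $\varepsilon_i2^{-(n-n_0)E_2-\psi(n)}$. Averaging over $i$ and applying Lemma 2,
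$$nE_2\ge L+\kappa_1n_0-\psi(n).\qquad∎$$

## IV. Feedback codes with small neighborhoods

The construction has two stages. The first gets exponentially close to capacity with exponentially small error. The second raises the error exponent to $E_2$.

**Theorem 2.** *For every channel as in Section II there are an integer $a$ and a constant $c_1>0$ with the following property. For every sufficiently large integer $w$, some feedback code has neighborhood size at most $2aw$, rate at least $(1-2^{-c_1w})C$, and block-error probability at most $2^{-c_1w}$.*

What stands in the way? Posterior matching [11], [20] wastes no capacity, and its state can be recovered from a short run of later outputs. But the information it carries in $w$ uses typically fluctuates by about $\sqrt w$ bits. A fixed allocation of bits to that run must leave a margin, which costs rate. A variable allocation leaves the decoder unsure where its bit is.

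We therefore run many copies of posterior matching, called *lanes*, on the vertices of an expander. Message bits sit on the edges, as hashes of the two adjacent states. A lane with spare capacity then makes up for a neighbor that has too little, and the decoder never needs to know which was which.

### A. A single lane

We use posterior matching with random rotations, an idea of Li and El Gamal [21] (see also [22]). Identify the circle $\mathbb T$ with $[0,1)$, and split it into intervals $I_x$ of length $\pi(x)$. Write $x(\theta)=x$ for $\theta\in I_x$, and define
$$F_y(\theta)=\int_0^\theta\frac{W(y|x(u))}{Q(y)}\,du .$$
This is a piecewise linear homeomorphism of $\mathbb T$ with slopes in $[\omega,1/\omega]$. With $\Theta_0,U_0,U_1,\dots$ independent and uniform on $\mathbb T$, an *ideal lane* evolves by
$$X_j=x(\Theta_j),\qquad\Theta_{j+1}=F_{Y_j}(\Theta_j)+U_j.\tag{4}$$
The rotations $U_j$ are known at both ends.

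The map $F_y$ is the conditional distribution function of a uniform state given the output $y$. By induction, $\Theta_j$ is uniform and independent of $(Y_i,U_i)_{i<j}$, and the pairs $(Y_j,U_j)$ are i.i.d. with law $Q\times\mathrm{Uniform}$. Because each rotation is fresh, the pairs $(X_j,Y_j)$ are also i.i.d., with law $\pi(x)W(y|x)$.

To estimate $\Theta_j$ from $r$ outputs, start at the point $0$ at time $j+r$ and run (4) backwards. Call the result $\hat\Theta_j$. Analyzing such a decoder through contraction of the inverse maps follows [20].

**Lemma 3.** *There is $\rho<1$ such that $\mathbb E\sqrt{\operatorname{dist}(\hat\Theta_j,\Theta_j)}\le\rho^r$ for all $j$ and $r$.*

*Proof.* Apply one random inverse map $\theta\mapsto F_Y^{-1}(\theta-U)$ to an arc of length $z\in(0,1)$. The law of the new length $Z$ depends only on $z$. Each point lies in the new arc with probability $z$, so $\mathbb EZ=z$.

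The variable $Z$ is not constant. If it were, every $F_y$ would commute with rotation by $z$. Differentiating would give $W_{x(\theta+z)}=W_{x(\theta)}$ almost everywhere. Since the rows are distinct, a proper arc $I_x$ would then be invariant under a nontrivial rotation, which is impossible.

Let $\phi(z)=\sqrt{z(1-z)}$. By strict concavity, the continuous function $\mathbb E\phi(Z)/\phi(z)$ is less than 1 on $(0,1)$. As $z\to0$, bounded convergence shows that it tends to
$$\sum_yQ(y)\int_0^1\sqrt{(F_y^{-1})'(u)}\,du=\sum_{x,y}\pi(x)\sqrt{W(y|x)Q(y)}<1 .$$
Passing to the complementary arc gives the same limit as $z\to1$. So its supremum $\rho$ is less than 1.

The $r$ inverse maps are i.i.d. and independent of $\Theta_{j+r}$. Apply them to the arc from $0$ to $\Theta_{j+r}$. The resulting arc has endpoints $\hat\Theta_j$ and $\Theta_j$, and the expected value of $\phi$ at its length is at most $\rho^r/2$. Finally, $\sqrt{\min\{z,1-z\}}\le\sqrt2\,\phi(z)$. ∎

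Divide the circle into $M=\lceil\omega^{-2w}\rceil$ equal *cells*, and divide time into *rounds* of $w$ steps. Let $S_t$ be the cell containing $\Theta_{tw}$. Let $\hat S_t$ be the cell containing $\hat\Theta_{tw}$, computed with $r=aw$. Let $\Phi_t$ be the composition of the $w$ maps (4) in round $t$, and put
$$\imath_t=\sum_{j=tw}^{tw+w-1}\log\frac{W(Y_j|X_j)}{Q(Y_j)}.$$

Let $\mathcal F_t$ consist of all the rotations, the outputs before round $t$, and $S_0,\dots,S_{t-1}$. The states consistent with $\mathcal F_t$ form the set $J_t$ given by
$$J_0=\mathbb T,\qquad J_{t+1}=\Phi_t(J_t\cap S_t).$$
Given the rotations and earlier outputs, $\Theta_{tw}$ is uniform on $\mathbb T$ and determines all earlier states. So given $\mathcal F_t$ it is uniform on $J_t$. In particular, no value of $S_t$ has conditional probability above $1/(M|J_t|)$.

**Lemma 4.** *There are an integer $a$ and a constant $c_2>0$ such that, for large $w$ and any $N$, the following hold simultaneously for $1\le t\le N$ with probability at least $1-(N+1)2^{-c_2w}$:*
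$$\hat S_t=S_t,\qquad M|J_t|=2^{\imath_{t-1}},\qquad|\imath_{t-1}-wC|\le\frac{wC}{128}.$$

*Proof.* Put $\sigma=2^{-wC/2}/M$. Call round $t$ *good* if

1. each of its $w$ states is farther than $\omega^w$ from the endpoints of every $I_x$;
2. $|\imath_t-wC|\le wC/128$;
3. $\Theta_{tw}$ is farther than $\sigma$ from the endpoints of its cell;
4. $\operatorname{dist}(\hat\Theta_{tw},\Theta_{tw})\le\sigma$.

Conditions 1 and 3 fail with probabilities at most $2|\mathcal X|w\omega^w$ and $2\cdot2^{-wC/2}$. Condition 2 fails with probability $2^{-\Omega(w)}$ by Hoeffding's inequality. By Lemma 3, condition 4 fails with probability at most $\rho^{aw}/\sqrt\sigma$, which is at most $2^{-w}$ for a large constant $a$. So rounds $0,\dots,N$ are all good with the stated probability.

Conditions 3 and 4 give $\hat S_t=S_t$. Now suppose $S_t\subseteq J_t$, as is true for $t=0$. During round $t$, the images of $S_t$ have length at most $\omega^{-w}/M\le\omega^w$. By condition 1, each image to which a map is applied lies inside one interval $I_x$. Thus $\Phi_t$ is affine on $S_t$ with slope $2^{\imath_t}$, and $J_{t+1}$ is an arc of length $2^{\imath_t}/M$.

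By conditions 2 and 3, this arc extends more than $\sigma2^{\imath_t}\ge1/M$ on each side of $\Theta_{(t+1)w}$. Hence $S_{t+1}\subseteq J_{t+1}$, and the induction continues. ∎

### B. Sharing capacity among lanes

For every large even $N$ there is a 3-regular graph on $N$ vertices in which each vertex set $A$ has at least $\frac18\min\{|A|,N-|A|\}$ outgoing edges [23]. Let $N$ be the largest even integer not exceeding $2^{\alpha w}$, where
$$\alpha=\tfrac14\min\{c_2,\,C/64\}.$$
Each round will carry
$$b=\big\lfloor(1-N^{-1/3})NwC\big\rfloor$$
bits. Split them as evenly as possible among the $3N/2$ edges, with $b_e$ bits on edge $e$. Define the *load* of vertex $v$ as $\beta_v=\frac12\sum_{e\ni v}b_e$. The loads sum to $b$, and for large $w$,
$$b_e\ge wC/2,\qquad|\beta_v-wC|\le wC/128 .$$

For each edge $e=\{u,v\}$, let $f_e$ be an independent, uniformly random function from pairs of cells to $\{0,1\}^{b_e}$. Given a cell $S_v$ at each vertex, write $f(S)=(f_e(S_u,S_v))_e\in\{0,1\}^b$. The next lemma applies the collision argument of the leftover hash lemma [24] to this graph.

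**Lemma 5.** *Let the $S_v$ be independent of each other and of $f$, with no value of $S_v$ having probability above $2^{-H_v}$. Suppose that*
$$|H_v-wC|\le\frac{wC}{128}\ \text{ for all }v,\qquad\sum_vH_v\ge b+wC.\tag{5}$$
*Then for large $w$, the total variation distance between the law of $f(S)$ and the uniform law, averaged over $f$, is at most $\sqrt{2N}\,2^{-wC/128}$.*

*Proof.* Let $S'$ be an independent copy of $S$. Suppose the two agree exactly on the vertex set $A$. Then the hashes agree on edges inside $A$. On every other edge they agree independently, with probability $2^{-b_e}$.

Write $b(A)$ for the number of bits on edges inside $A$, and $H(A)$, $\beta(A)$ for sums over $A$. The $\chi^2$-divergence of $f(S)$ from uniform satisfies
$$\mathbb E_f\chi^2=2^b\Pr[f(S)=f(S')]-1\le\sum_{A\ne\emptyset}2^{\,b(A)-H(A)}.$$

The full vertex set contributes at most $2^{-wC}$. For any other $A$, let $s=\min\{|A|,N-|A|\}$. Each outgoing edge contributes at least $wC/4$ to $\beta(A)$ and nothing to $b(A)$, so
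$$b(A)\le\beta(A)-swC/32.$$
We also have $\beta(A)-H(A)\le swC/64$. For $|A|\le N/2$ this holds vertex by vertex. For larger $A$, the second condition in (5) gives $\beta(A)-H(A)\le H(A^c)-\beta(A^c)$, and the same bound applies.

At most $2N^s$ sets have a given value of $s$. Therefore
$$\mathbb E_f\chi^2\le2^{-wC}+2\sum_{s\ge1}\big(N2^{-wC/64}\big)^s\le5N2^{-wC/64}.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, so Jensen's inequality completes the proof. ∎

It remains to replace the hash values by message bits. This exchange of an ideal process for a real one is the random-binning method of [25]. Storing data as local functions of a shared memory is also the principle of retrieval data structures [26].

*Proof of Theorem 2.* Interleave $N$ lanes on the channel, one per vertex. Run rounds $0,\dots,N$, with the last round prolonged to $aw$ steps. Thus $m=N(N+a)w$. Let $f_1,\dots,f_N$ be independent copies of $f$, known at both ends. From now on $S_t$, $\hat S_t$ and $\mathcal F_t$ refer to all lanes together.

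*The ideal process.* Run independent ideal lanes, and set $\tilde B^{(t)}=f_t(S_t)$ for $1\le t\le N$. Given $\mathcal F_t$ and the hash functions, the vector of states at the start of round $t$ is uniform on $\prod_vJ_{v,t}$. So the joint law of the rotations, hash functions, cells and outputs is unchanged if each round $t\ge1$ is generated as follows.

1. Draw $\tilde B^{(t)}$ from its conditional law given $\mathcal F_t$ and the hash functions.
2. Draw the states afresh, uniformly from the part of $\prod_vJ_{v,t}$ whose cells hash to $\tilde B^{(t)}$.
3. Run (4) in each lane for the round.

*The encoder.* The encoder runs round 0 as in the ideal process. In round $t\ge1$, it replaces step 1 by taking the next $b$ message bits $B^{(t)}$. It can perform steps 2 and 3 because feedback tells it the sets $J_{v,t}$. If the set in step 2 has measure zero, it draws from all of $\prod_vJ_{v,t}$.

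*The decoder.* The decoder outputs $f_t(\hat S_t)$. A bit on edge $\{u,v\}$ needs $aw$ fixed outputs from each of the lanes $u$ and $v$.

*The error probability.* The two processes differ only in step 1. Couple them round by round. The probability that they ever differ is at most the sum over $t$ of the expected distance, in the ideal process, between the law in step 1 and the uniform law.

Put $H_v=\log(M|J_{v,t}|)$, which is determined by $\mathcal F_t$. The sum $\sum_v\imath_{v,t-1}$ consists of $Nw$ bounded i.i.d. terms, and its mean exceeds $b+wC$ by at least $(N^{2/3}-1)wC$. By Lemma 4 and Hoeffding's inequality, (5) fails with probability at most
$$N(N+1)2^{-c_2w}+2^{-\Omega(N^{1/3}w)}.$$
When (5) holds, Lemma 5 applies conditionally on $\mathcal F_t$, since $f_t$ is independent of the ideal lanes.

In the ideal process, Lemma 4 also shows that the decoder recovers every $\tilde B^{(t)}$ except with probability $N(N+1)2^{-c_2w}$. The real block-error probability is therefore at most
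$$N(N+1)^22^{-c_2w}+N2^{-\Omega(N^{1/3}w)}+N\sqrt{2N}\,2^{-wC/128}.$$
By the choice of $\alpha$, this is $2^{-\Omega(w)}$. The rate is
$$\frac{Nb}m=\big(1-O(N^{-1/3})\big)C=\big(1-2^{-\Omega(w)}\big)C.$$
Finally, fix rotations, hash functions and encoder randomness that do at least as well as the average. ∎

### C. Shared alarms attain the two-codeword exponent

Through feedback, the encoder knows which bits will be decoded wrongly. It could confirm or deny each decision by repetition, in the manner of Yamamoto and Itoh [10], but doing so bit by bit would ruin the rate. Denials are rare, however, so many bits can share each repetition slot. The sharing is that of a superimposed code or a Bloom filter [27], [28].

**Lemma 6.** *Suppose a feedback code has rate $R'$, neighborhood size $n'$, and error probability at most $\varepsilon'$ for every bit. Let $r,q$ be positive integers with $rq\varepsilon'\le\omega$. Then some feedback code uses $1/R'+r/q$ channel uses per bit, has neighborhood size at most $n'+r$, and has error probability at most $3\cdot2^{-rE_2}$ for every bit.*

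*Proof.* Let the inputs $x_0,x_1$ attain $E_2$. Send $q^r$ independent messages using copies of the code, indexed by the grid $\{1,\dots,q\}^r$. Then spend one channel use on each pair consisting of a bit position $i$ and an axis-parallel line of the grid. Send $x_1$ if bit $i$ is decoded wrongly in some copy on that line, and $x_0$ otherwise. There are $rq^{r-1}$ lines, so this adds $r/q$ uses per bit.

Each bit reads the $r$ outputs belonging to its own lines. It runs the maximum-likelihood test between $W_{x_0}^r$ and $W_{x_1}^r$, and flips its tentative value if the test chooses $x_1$. Under either product law, the test errs with probability at most $\mathrm{ov}(W_{x_0}^r,W_{x_1}^r)\le2^{-rE_2}$.

If the tentative value is wrong, the $r$ outputs have law exactly $W_{x_1}^r$. If it is right, the $r$ inputs are independent, because the lines have no other copy in common. Each equals $x_1$ with probability at most $q\varepsilon'$. The law of the outputs is then pointwise at most
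$$(1+q\varepsilon'/\omega)^r\,W_{x_0}^r\le3\,W_{x_0}^r.\qquad∎$$

*Proof of the upper bound in Theorem 1.* Put
$$\Delta'=2^{-G-1},\qquad r=\lceil(L+3)/E_2\rceil,\qquad q=\lceil2rC/\Delta'\rceil .$$
Apply Theorem 2 with $w=O(G+\log L)$ large enough that
$$2^{-c_1w}\le\min\{\Delta'/2,\ \omega/(rq)\}.$$
Lemma 6 then gives a code with bit-error probability at most $\varepsilon/2$ and neighborhood size at most $r+2aw$. Its number of channel uses per bit is at most
$$\frac1{C(1-\Delta'/2)}+\frac{\Delta'}{2C}\le\frac1{C(1-\Delta')}.$$

If $\Delta\ge\varepsilon$, the rate is at least $R$ and we are done. Otherwise $\Delta'=\varepsilon/2$. Repeat the code until $mC\ge2/\varepsilon$, and pad the message to at least $mC$ bits with as few unsent bits as possible, which the decoder sets to zero. They form at most a fraction $\varepsilon$ of the message and add at most $\varepsilon/2$ to the average error probability. ∎

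At a fixed rate below capacity, an ordinary block code of length $O(\log L)$ can take the place of Theorem 2. A single round of feedback then suffices to attain the exponent $E_2$.

## V. Decoding power at the Shannon limit

We return to the VLSI model of [1]. A decoder is a graph of processing elements (PEs) with maximum degree $\zeta\ge3$. Each channel output is stored in its own PE, and each message bit is produced by its own PE. One PE may do both jobs, and helper PEs are allowed. Every PE consumes energy $E_{node}$ in each of $l$ iterations.

As in the lower bounds of [1], [2], messages and local computations are unrestricted, and encoding is free. We also treat feedback as free. At a fixed symbol rate, decoding power is proportional to decoding energy per channel use.

**Theorem 3.** *In this model, fix a BSC with $0<p<\frac12$, a degree $\zeta\ge3$, and a rate $0<R\le C$. With feedback, the least decoding energy per channel use needed for rate at least $R$ and average bit-error probability at most $\varepsilon$ is*
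$$(1+o(1))\,E_{node}\,\frac{\log\log(1/\varepsilon)}{\log(\zeta-1)}\qquad\text{as }\varepsilon\to0 .$$
*Without feedback, at $R=C$, it is at least*
$$(2-o(1))\,E_{node}\,\frac{\log(1/\varepsilon)}{\log(\zeta-1)}.$$

*Proof.* A decoder has at least $m$ PEs, and after $l$ iterations its neighborhood size is $O((\zeta-1)^l)$. The lower bound with feedback now follows from Theorem 1.

Without feedback, [1, Theorem 1] implies, for rate at least $C$ and $p<g\le\frac12$,
$$\varepsilon\ge\frac\gamma2\,2^{-nD(g\|p)}\left(\frac{p(1-g)}{g(1-p)}\right)^{\sqrt{n\log(2/\gamma)/2}},\qquad\gamma=h_b^{-1}\Big(1-\frac{1-h_b(g)}C\Big).$$
Here we have used Pinsker's inequality to bound the constant $K(g)$ of [1] below by 2. Take $g=p+(n\log n)^{-1/2}$. Then $\gamma=n^{-1/2-o(1)}$, and the other two factors are bounded away from zero. Hence $\log n\ge(2-o(1))L$, which proves the last claim.

For the upper bound, take the code of Theorem 2, padded to $\lceil mC\rceil$ bits as before. Its average bit-error probability is $2^{-\Omega(w)}$, so an even $w=\Theta(L)$ suffices. We now wire its decoder.

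Split each lane into *blocks* $(v,t)$ of $w$ consecutive outputs. Call two blocks adjacent if they are consecutive in one lane, or simultaneous in neighboring lanes. A block is adjacent to at most five others.

Divide the round-$t$ bits of edge $\{u,v\}$ evenly between the blocks $(u,t)$ and $(v,t)$. Each block receives $(1+o(1))wC<w$ bits, so each bit gets its own PE. Unsent bits go to unused PEs. Every output that a bit needs lies in a block within $a$ adjacency steps of its own.

Wire every block as the same $\zeta$-regular graph of diameter $d_0=\log_{\zeta-1}w+O(\log\log w)$. Such graphs exist by [29]. Let $s=\lceil\sqrt{\log w}\rceil$, and choose a maximal set of edges at mutual distance greater than $s$. Disjoint balls around these edges show that there are $O(w/s)$ of them.

Subdivide each chosen edge with a helper PE, and attach to that helper a path of five more helpers. Join this path to the corresponding path in each adjacent block, using a different helper for each wire. All degrees remain at most $\zeta$, and there are $(1+o(1))m$ PEs in total.

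By maximality, any PE reaches one of these paths in $s+O(1)$ steps. It reaches a needed block in $O(a)$ more. Inside that block, a shortest path of the original graph uses at most $d_0/s+1$ subdivided edges. Flooding therefore delivers all needed outputs within
$$l=d_0+d_0/s+s+O(1)=(1+o(1))\log_{\zeta-1}L$$
iterations. ∎

## VI. Discussions and conclusions

The analysis in [1] attributes decoding power to two demands: a small error probability and a small gap from capacity. Feedback affects them very differently. On the BSC, decoding power in that model still diverges as the error probability falls. But the gap no longer affects the leading term, even when the gap is zero. This is a first-order statement, and it does not locate the transmit power that exactly minimizes total power.

The constants multiplying $G$ in (1) do not match, so the exact exponent at capacity remains open. Lemma 1 suggests the value $\max_x\mathrm{Ch}(Q,W_x)$, but we have proved neither that it is achievable nor that it is an upper bound. Channels with zero transition probabilities and the Gaussian channel are not covered.

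Finally, these are existence results. The blocklengths are large, the encoder samples from a complicated set, and the return link is noiseless and free. Theorem 3 charges nothing for message size or wire length. It would be useful to know how much of the gain remains when those costs are counted, especially for links such as RFID, where a powerful transmitter serves a very weak decoder.

## References

[1] P. Grover, K. A. Woyach and A. Sahai, "Towards a communication-theoretic understanding of system-level power consumption," arXiv:1010.4855, 2010.

[2] A. Sahai and P. Grover, "The price of certainty: 'waterslide curves' and the gap to capacity," arXiv:0801.0352, 2008.

[3] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[4] R. L. Dobrushin, "An asymptotic bound for the probability of error of information transmission through a channel without memory using feedback," *Problemy Kibernetiki*, 1962.

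[5] P. Grover, A. Goldsmith and A. Sahai, "Fundamental limits on the power consumption of encoding and decoding," *Proc. ISIT*, 2012.

[6] C. G. Blake and F. R. Kschischang, "Energy consumption of VLSI decoders," *IEEE Trans. Inf. Theory*, 2015.

[7] K. Ganesan, P. Grover, J. Rabaey and A. Goldsmith, "On the total power capacity of regular-LDPC codes with iterative message-passing decoders," *IEEE J. Sel. Areas Commun.*, 2016.

[8] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008; arXiv:cs/0610138.

[9] M. V. Burnashev, "Data transmission over a discrete channel with feedback: random transmission time," *Probl. Inf. Transm.*, 1976.

[10] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[11] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

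[12] B. D. Kudryashov, "Message transmission over a discrete channel with noiseless feedback," *Probl. Inf. Transm.*, 1979.

[13] A. Sahai and S. C. Draper, "The 'hallucination' bound for the BSC," *Proc. ISIT*, 2008.

[14] J. M. Ooi and G. W. Wornell, "Fast iterative coding techniques for feedback channels," *IEEE Trans. Inf. Theory*, 1998.

[15] G. Caire, S. Shamai and S. Verdú, "Feedback and belief propagation," *Proc. Int. Symp. Turbo Codes and Related Topics*, 2006.

[16] S. Borade, B. Nakiboğlu and L. Zheng, "Unequal error protection: an information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[17] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[18] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, 2009.

[19] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.

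[20] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, 2011; arXiv:0909.4828.

[21] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2015; arXiv:1311.0100.

[22] O. Shayevitz and M. Feder, "A simple proof for the optimality of randomized posterior matching," *IEEE Trans. Inf. Theory*, 2016.

[23] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, 1988.

[24] R. Impagliazzo, L. A. Levin and M. Luby, "Pseudo-random generation from one-way functions," *Proc. STOC*, 1989.

[25] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[26] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," *Proc. ICALP*, 2008.

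[27] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[28] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.

[29] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs," *Combinatorica*, 1982.
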